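# Randomized Probing Nearly Recovers the Known-Model Barrier Margin for Unknown, Arbitrarily Time-Varying Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When state derivatives are not measured, the error of an adaptive model can be calibrated through an integral score. Calibration gives a long-run safety guarantee, but it does not say how small adaptation can make the safety margin. We determine the smallest worst-case margin, up to logarithmic factors, as a function of the sampling period $h$. The plant is unknown and only measurable in time, with known bounds on its size and on its variation in state and input. The controller receives exact samples of a barrier function, and we assume that some unknown Lipschitz feedback satisfies the barrier inequality. If the plant is affine in the input, or in finitely many known input features, a randomized filter attains margin $O(h\ln^3(1/h))$ over a whole mission of fixed length, at any fixed confidence level. Order $h$ is unavoidable even when the plant is known. For inputs in a ball of dimension $m\ge2$, the optimal margin grows to order $h^{1/m}$ if either the randomization or the affine structure is removed. These are results about rates, and the constants grow quickly with dimension.

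## I. Introduction

A sampled-data safety filter needs a margin between the set it tries to keep invariant and the states it must avoid. With a known model, control barrier functions need a margin of the order of the sampling period $h$ [1], [2]. With an uncertain model, online adaptation is meant to recover as much of this performance as possible. Robust adaptive barrier functions [3] and methods that chase the set of consistent models [4], [5] give guarantees when the unknown parameters are constant or have limited total variation.

Online conformal prediction [6] avoids parametric assumptions on the error. Cherenson and Panagou [7] brought it to dynamics adaptation with Staggered Integral Online Conformal Prediction (SI-OCP). Their score is the largest integrated residual over the subintervals of a window, so it needs no state derivatives. Assuming recursive feasibility and a known bound on the time derivative of the residual, they prove that a long-run fraction $1-\alpha$ of windows is safe. They leave open the relaxation of the derivative bound, partial state measurement, and active reduction of the uncertainty.

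However, calibrating a score does not make it small. The underlying question is **how small any adaptation scheme can make the integral score**, and hence the margin, when the input itself acts through the unknown dynamics. One would also like the guarantee to cover every window of a mission at once.

A second difficulty is that, without regularity in time, **the model cannot be identified**. It may change completely between two samples. Extremum seeking and learning on the fly [8]–[10] compare responses at nearby instants, which requires the plant to change little between them. Adversarial bandit algorithms [11] need no such regularity, but a regret of order $\sqrt N$ over $N=1/h$ steps yields a margin of order $\sqrt h$.

In this paper, we track the set of inputs that could still be the value of a safe feedback. That value moves slowly even when the plant changes quickly. We assume a barrier function that is valid for the true plant under some unknown Lipschitz feedback. Under the assumptions of Section II, with inputs in a ball of dimension $m\ge2$, a fixed mission length, and a fixed failure probability below $1/2$, the optimal worst-case margins are:

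| Controller | Affine in the input | Lipschitz in the input |
|---|---|---|
| Knows the plant | $\Theta(h)$ | $\Theta(h)$ |
| Unknown plant, randomized | $\Omega(h)$ and $O(h\ln^3(1/h))$ | $\Theta(h^{1/m})$ |
| Unknown plant, deterministic | $\Theta(h^{1/m})$ | $\Theta(h^{1/m})$ |

Several ingredients come from earlier work. Discarding controllers that contradict the data is the principle of unfalsified control [12]. If each sample revealed the whole half-space of safe inputs, convex body chasing [13], [14] would apply, but here a sample reveals one number. We use the barycentric spanners of [15] and the multiscale volume potential of [16]. Tracking a slowly moving scalar from binary feedback is studied in [17]. To our knowledge, a nearly linear margin under arbitrary time variation has not been obtained before.

Our contributions are: 1) a randomized filter that, for plants affine in known input features, attains the known-model rate up to logarithms using only barrier samples; 2) a guarantee that, with high probability, this filter raises an alarm before exceeding its margin even if no safe feedback exists; and 3) matching bounds showing that the margin degrades to order $h^{1/m}$ without either randomization or input structure.

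## II. Problem Formulation

### A. System Dynamics

Consider

$$\dot x=f(x,u)+\Delta(t,x,u)=:g(t,x,u),\tag{1}$$

where $x\in\mathbb R^n$ and $u$ lies in a compact set $\mathcal U\subset\mathbb R^m$, scaled to have diameter at most one. The controller need not know $f$ or $\Delta$. The map $g$ is measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. It is fixed in advance, and all probabilities refer to the controller's own random draws.

Inputs are held constant on $[t_k,t_{k+1})$, where $t_k=kh$. We write $x_k=x(t_k)$, $|\cdot|$ for the Euclidean norm, and $\mathbb B$ for the closed unit ball.

### B. Safety-Critical Controller

Let $V:\mathbb R^n\to\mathbb R$ be a continuously differentiable barrier function with $V(x_0)\le0$. A nominal controller with values in $\mathcal U$, such as a planner with a learned model, may act freely while $V\le0$. The filter measures only $V_k=V(x_k)$. Denote the rate of change of the barrier by

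$$r(t,x,u)=\nabla V(x)^\top g(t,x,u).$$

**Assumption 1 (Regularity).** For a known $L\ge3$, we have $|g|\le L$, $|r|\le L$, and

$$|r(t,x,u)-r(t,x',u')|\le L\big(|x-x'|+|u-u'|\big).$$

**Assumption 2 (Feasibility).** There is an unknown $L$-Lipschitz map $\kappa:\mathbb R^n\to\mathcal U$ such that $r(t,x,\kappa(x))\le-V(x)$ for all $t$ and all $x$ with $0\le V(x)\le1$.

This is the usual barrier inequality, with time scaled so that the decay rate is one. It may hold with equality, and the safe input may be unique. Time-dependent barriers, including tubes around a plan, can be treated by appending a clock to the state.

### C. Adaptation

Our main result uses one structural assumption, which concerns only how the input enters.

**Assumption 3 (Known Input Features).** For a known $1$-Lipschitz map $\psi:\mathcal U\to\mathbb R^p$,

$$r(t,x,u)=r_0(t,x)+r_1(t,x)^\top\psi(u),$$

where $r_0$ and $r_1$ are unknown and measurable in $t$, and $|r_1|\le L$.

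Control-affine plants correspond to $\psi(u)=u$.

**Remark 1.** As an example, take $\dot x=RE(t)u+d(t)$ with $\mathcal U=\frac12\mathbb B$. Here $R$ is an unknown orthogonal matrix, $E$ is any bounded measurable matrix function with $E+E^\top\succeq8I$, and $d$ is measurable with $|d|\le1$. Let $V=|x|-1$ outside the unit ball, extended smoothly by negative values inside. The assumptions hold for a suitable $L$, with $\kappa(x)=-R^\top x/(2\max\{1,|x|\})$. Our assumptions and those of [7] are not nested: we require a valid barrier, but no regularity in time.

### D. Problem Statement

**Problem 1.** Given a mission length $T\ge1$ and $\alpha\in(0,1)$, find a causal controller and a margin $\mu$, as small as possible, such that every plant satisfying the assumptions obeys

$$\Pr\big(V(x(t))\le\mu\ \text{ for all }t\in[0,T]\big)\ge1-\alpha .$$

Throughout, $h\le1/(2L^2)$, $N=\lceil T/h\rceil$, and $\varepsilon=L^2h\le1/2$. Constants $C_p$ and $C_m$ depend only on their subscript and may change from line to line.

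## III. Safe Dynamics Adaptation with Randomized Integral Probing

### A. Integral Labels

At each step the filter proposes an input $u_k$. The step is *active* if $0<V_k\le1$. On an active step the proposal is applied, and we define

$$y_k=\frac{V_{k+1}-(1-h)V_k}{2Lh},\qquad
\ell_k(u)=\frac1{2L}\Big(V_k+\frac1h\int_{t_k}^{t_{k+1}}r(t,x_k,u)\,dt\Big).\tag{2}$$

On other steps the nominal input is applied, and we set $y_k=0$ and $\ell_k\equiv0$.

The label $y_k$ is observed. The function $\ell_k$ is hidden, but it is determined before $u_k$ is drawn. Assumption 1 and the bound $|x(t)-x_k|\le Lh$ give

$$\ell_k\text{ is $1$-Lipschitz},\qquad|\ell_k|\le1,\qquad|y_k-\ell_k(u_k)|\le\varepsilon.\tag{3}$$

Under Assumption 2, the inputs $u_k^*=\kappa(x_k)$ satisfy

$$\ell_k(u_k^*)\le0,\qquad|u^*_{k+1}-u^*_k|\le\varepsilon.\tag{4}$$

The maximum of $2Lh\sum_{k\in I}y_k$ over subintervals $I$ of a window is a scalar, one-sided counterpart of the integral score of [7]. It controls the margin directly.

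**Lemma 1.** *Let Assumption 1 hold and let $c_0,c_1\ge0$. Suppose that $\sum_{k\in I}y_k\le c_0+c_1|I|$ for every interval of steps $I\subset\{0,\dots,N'-1\}$. If $\mu:=2Lh(1+c_0)+2Lc_1\le1$, then $V(x(t))\le\mu$ on $[0,t_{N'}]$.*

*Proof.* We show by induction that $V_k\le\mu-Lh$ for $k\le N'$. This is clear if $V_k\le0$. Otherwise, let $j\le k$ be the first index of the current run of positive values. Then $V_j\le Lh$, and steps $j,\dots,k-1$ are active by the induction hypothesis. Hence

$$V_k\le Lh+2Lh\sum_{i=j}^{k-1}(1-h)^{k-1-i}y_i .$$

The weights increase to one and sum to at most $1/h$. Every suffix sum of $y_i-c_1$ is at most $c_0$, so summation by parts bounds the weighted sum by $c_0+c_1/h$. This completes the induction. Between samples, $V$ rises by at most $Lh$. ∎

### B. The Filter

Under Assumption 3 we work with features $v=\psi(u)$ in the set $\mathcal W=\psi(\mathcal U)$. To *play* $v$ means to propose a preimage of it. Each $\ell_k$ is now a $1$-Lipschitz affine function on $\mathbb R^p$, bounded by one on $\mathcal W$, and (3)–(4) hold with $v_k=\psi(u_k)$ and $v_k^*=\psi(u_k^*)$.

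The filter maintains a compact candidate set $K_k\subset\mathcal W$. A positive label has two possible causes. Either $\ell_k$ is gentle and the played point is far from $v_k^*$, or $\ell_k$ is steep and the point may be close to $v^*_k$. Only the first justifies discarding a large neighborhood, and one label cannot tell them apart. A steep affine function, however, is large in magnitude elsewhere in $K_k$. Random play therefore reveals how often the second case occurs.

Define

$$\beta=\frac1{8(p+1)},\quad A=\Big(\frac{68}\beta\Big)^{p+1},\quad\gamma=\frac{\beta^2}{1024A},\quad\Gamma=\frac{64A}\beta=\frac\beta{16\gamma},\quad n_*=\Big\lceil\Big(1+\frac2\gamma\Big)^p\Big\rceil,$$

$$J=\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\quad\pi=\frac1{2Jn_*},\quad\Lambda=\ln\frac{5N^2Jn_*}\alpha,\quad M=\Big\lceil\frac\Lambda\pi\Big\rceil,\quad Q=\frac{4\Lambda}\beta .$$

The constants in the first row depend only on $p$.

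There is one *thread* for each scale $\rho\in\{2\varepsilon,4\varepsilon,\dots,2^J\varepsilon\}$, and each thread divides time into its own *epochs*. An epoch starting at step $s$ stores:

- the body $H=\operatorname{conv}K_s+\rho\mathbb B$ and the norm $\|\cdot\|_H$ with unit ball $D=H-H$;
- a maximal set $Z\subset K_s$ whose points are more than $\gamma$ apart in this norm;
- a counter $n(z)$ for each $z\in Z$ and one further counter $n_0$, all initially zero.

Every point of $K_s$ is within $H$-distance $\gamma$ of $Z$, and a comparison of volumes gives $|Z|\le n_*$. At step $k$, the *proxy* $z_k$ of $z\in Z$ is a point of $K_k$ nearest to $z$ in $\|\cdot\|_H$. Ties are broken by any fixed rule.

**Algorithm 1: Randomized Integral Probing**

Set $K_0=\mathcal W$ and start an epoch in every thread. For $k=0,\dots,N-1$:

1. Choose a simplex with vertices in $K_k$ that has maximal volume in the affine hull of $K_k$.
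2. With probability $\pi$ for each pair $(\rho,z)$, select that pair and play $z_k$. With the remaining probability, which is at least $1/2$, play a uniformly random vertex of the simplex.
3. Observe $y_k$. If $(\rho,z)$ was selected and $y_k>\rho$, increment $n(z)$. In every thread with $|y_k|>\Gamma\rho$, increment $n_0$.
4. Let $K_k'$ consist of the points of $K_k$ that, in every thread, lie within $H$-distance $2\gamma$ of some $z$ with $n(z)<Q$. If $K'_k$ is empty, raise an **alarm** and stop. Otherwise set $K_{k+1}=(K_k'+\varepsilon\mathbb B)\cap\mathcal W$.
5. In each thread, start a new epoch at step $k+1$ if one of the following holds:
   - (a) $(k+1-s)\varepsilon>2\gamma\rho$;
   - (b) $n_0=M$;
   - (c) $\operatorname{conv}K_s\not\subset\operatorname{conv}K_{k+1}+\gamma D$.

### C. Safety Guarantee

**Theorem 1.** *Let Assumptions 1 and 3 hold. With probability at least $1-\alpha$, Algorithm 1 has all of the following properties.*

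1. *For every interval $I$ of executed steps,*
$$\sum_{k\in I}y_k\le C_p\Lambda J\,(1+J\varepsilon|I|).\tag{5}$$
2. *If*
$$\mu:=C_pL^3\,h\,\ln^2\!\frac1h\,\ln\frac T{\alpha h}\le1,$$
*then $V(x(t))\le\mu$ up to time $T$ or the alarm, whichever comes first.*
3. *If Assumption 2 also holds, no alarm is raised.*

*Proof.* Write $\Pr_k$ and $\mathbb E_k$ for conditioning on everything before the draw at step $k$. Write $\operatorname{osc}_K$ for the maximum minus the minimum over $K$. Put

$$a_k=\max_{K_k}\ell_k,\qquad w_k=\max_{K_k}|\ell_k|\le1.$$

After an alarm, set $\ell_k$, $y_k$ and $w_k$ to zero. Assumption 2 is used only in Step 7.

**Step 1: The expected label.** Replacing a vertex of the simplex by $v\in K_k$ multiplies its volume by the absolute value of the corresponding barycentric coordinate of $v$. By maximality, these coordinates lie in $[-1,1]$. Thus every affine function $\varphi$ satisfies

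$$\max_{K_k}|\varphi|\le\sum_{\text{vertices }v}|\varphi(v)|.\tag{6}$$

Each vertex is played with probability at least $1/(2(p+1))=4\beta$. Apply (6) to $a_k-\ell_k$, which is nonnegative on $K_k$, and use $w_k\le\operatorname{osc}_{K_k}\ell_k+|a_k|$. This gives

$$\mathbb E_k\ell_k(v_k)\le a_k-4\beta\operatorname{osc}_{K_k}\ell_k\le2(a_k)_+-4\beta w_k .$$

Call step $k$ *costly* if $a_k\ge\max\{\beta w_k,16\varepsilon\}$. Its *scale* is then the unique thread $\rho$ with $8\rho\le a_k<16\rho$. We obtain

$$\mathbb E_k\ell_k(v_k)\le2a_k\mathbf 1\{k\text{ costly}\}-2\beta w_k+32\varepsilon.\tag{7}$$

**Step 2: Concentration.** For each thread, consider the sequence of events $\{|y_k|>\Gamma\rho\}$. For each thread and each $i\le n_*$, consider also the sequence of events that the counter of the $i$-th point of the current set $Z$ is incremented at step $k$.

Fix one of these sequences and an interval $I$. Let $X$ be the number of events that occur in $I$, and let $P$ be the sum of their conditional probabilities. An indicator $\xi$ with mean $q$ satisfies $\mathbb Ee^{\xi}\le e^{2q}$ and $\mathbb Ee^{-\xi}\le e^{-q/2}$. By successive conditioning and Markov's inequality, each of

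$$X\le2P+\Lambda,\qquad P\le2X+2\Lambda\tag{8}$$

fails with probability at most $e^{-\Lambda}$.

Similarly, Hoeffding's lemma and $w_k\le1$ give

$$\mathbb E_k\exp\big(2\beta(\ell_k(v_k)-\mathbb E_k\ell_k(v_k))\big)\le e^{2\beta^2w_k}.$$

Hence

$$\sum_{k\in I}\big(\ell_k(v_k)-\mathbb E_k\ell_k(v_k)\big)\le\beta\sum_{k\in I}w_k+\frac\Lambda{2\beta}\tag{9}$$

fails with probability at most $e^{-\Lambda}$.

There are at most $5N^2Jn_*$ inequalities in total, so all of them hold with probability at least $1-\alpha$. The rest of the proof is deterministic on this event.

**Step 3: Geometry within an epoch.** Fix an epoch of thread $\rho$ that starts at $s$. Since $2\rho\mathbb B\subset D$, rules (a) and (c) imply, for steps $j\le k$ of the epoch,

$$(k-s)\varepsilon\mathbb B\subset\gamma D,\qquad K_k\subset K_j+\gamma D,\qquad\operatorname{conv}K_s\subset\operatorname{conv}K_k+\gamma D.\tag{10}$$

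The Lipschitz constant of $\ell_k$ in $\|\cdot\|_H$ is $\lambda_k=\operatorname{osc}_H\ell_k$. By (10),

$$\lambda_k\le\operatorname{osc}_{K_s}\ell_k+2\rho\le2w_k+2\gamma\lambda_k+2\rho .$$

Since $\gamma\le1/4$, it follows that

$$\lambda_k\le4(w_k+\rho).\tag{11}$$

**Step 4: An epoch of thread $\rho$ has at most $AM$ costly steps of scale $\rho$.** This is clear for an epoch with one executed step. Otherwise, let $k+1$ be its last executed step, and let $\mathcal C$ be the set of costly steps of scale $\rho$ in $[s,k]$. For $j\in\mathcal C$ we have $w_j<16\rho/\beta$, so (11) gives

$$\lambda_j\le68\rho/\beta,\qquad7\gamma\lambda_j\le\rho.\tag{12}$$

Let $Z^+$ consist of the points $z\in Z$ that have $n(z)<Q$ after step $k$ and lie within $H$-distance $2\gamma$ of $K_k$. Then $K_k'\subset Z^++2\gamma D$. Since step $k+1$ belongs to the epoch, (10) gives $K_{k+1}\subset K_k'+\gamma D$, and therefore

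$$\operatorname{conv}K_s\subset\operatorname{conv}Z^++4\gamma D.$$

Also by (10), every $z\in Z^+$ satisfies $\|z-z_j\|_H\le3\gamma$ for all $j\in[s,k]$.

Consequently, for each $v\in\operatorname{conv}K_s$ there are convex weights $\theta_z$ on $Z^+$, independent of $j$, such that $\ell_j(v)\le\sum_z\theta_z\ell_j(z_j)+\rho$ for all $j\in\mathcal C$. Since $\ell_j(z_j)\le a_j<16\rho$, convexity of the positive part yields

$$(\ell_j(v)-3\rho)_+\le14\rho\sum_{z\in Z^+}\theta_z\mathbf 1\{\ell_j(z_j)>2\rho\}.$$

Whenever $\ell_j(z_j)>2\rho$, the counter $n(z)$ is incremented with conditional probability $\pi$. By (8), for $z\in Z^+$ the number of such steps in $[s,k]$ is at most $(2Q+2\Lambda)/\pi\le9M/\beta$. Thus

$$\sum_{j\in\mathcal C}(\ell_j(v)-3\rho)_+\le126\rho M/\beta\qquad\text{for all }v\in\operatorname{conv}K_s.\tag{13}$$

On the other hand, for $j\in\mathcal C$ the maximum of $\ell_j$ on $K_s$ is at least $a_j-\gamma\lambda_j\ge7\rho$. Shrink $\operatorname{conv}K_s$ by the factor $\beta/68$ about a maximizer. By (12), $\ell_j\ge6\rho$ on this copy, which occupies a fraction at least $(\beta/68)^p$ of the volume of $\operatorname{conv}K_s$ in its affine hull.

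Averaging (13) over $\operatorname{conv}K_s$ now gives $|\mathcal C|\le(42/\beta)(68/\beta)^pM$. Adding the last step keeps the count at most $AM$.

**Step 5: Counting epochs.** Fix a thread $\rho$ and an interval $I$. Apart from at most two, the epochs that meet $I$ are complete and contained in $I$. Among these:

- at most $\varepsilon|I|/(2\gamma\rho)$ end by rule (a);
- at most $M^{-1}\#\{k\in I:|y_k|>\Gamma\rho\}$ end by rule (b).

To count the others, let an epoch start at $s$ and the next at $s'$, with bodies $H$ and $H'$. Put $\tau=(s'-s)\varepsilon$, so that $H'\subset H+\tau\mathbb B$. Since $H$ is convex and contains a ball of radius $\rho$, the set $H+\tau\mathbb B$ lies in a translate of $(1+\tau/\rho)H$. Hence, for every complete epoch,

$$\ln\operatorname{vol}H'-\ln\operatorname{vol}H\le p\tau/\rho .$$

Suppose the epoch ends by rule (c) and not by rule (a). Separation gives a linear functional $\varphi$ with

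$$\max_{K_{s'}}\varphi+\gamma\operatorname{osc}_H\varphi<\max_{K_s}\varphi .$$

So $H'$ misses the copy of $H$ shrunk by the factor $\gamma$ about a maximizer of $\varphi$, and

$$\operatorname{vol}H'\le(e^{p\tau/\rho}-\gamma^p)\operatorname{vol}H.$$

Because $p\tau/\rho\le2\gamma p\le1$, the change in log-volume is at most $p\tau/\rho-\gamma^p/3$.

Every $\operatorname{vol}H$ lies between $\operatorname{vol}(\rho\mathbb B)$ and $\operatorname{vol}((1+\rho)\mathbb B)$. Telescoping over the complete epochs in $I$ bounds the number of epochs of this third kind by

$$3p\gamma^{-p}\big(\ln(1+1/\rho)+\varepsilon|I|/\rho\big).$$

**Step 6: Summation.** Combining (3), (7) and (9),

$$\sum_{k\in I}y_k\le33\varepsilon|I|+\frac\Lambda{2\beta}-\beta\sum_{k\in I}w_k+2\sum_{k\in I\text{ costly}}a_k.\tag{14}$$

By Step 4, each epoch of thread $\rho$ accounts for at most $32AM\rho$ of the last term. Over all threads, the epochs counted under rule (b) account for at most

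$$32A\sum_{k\in I}\ \sum_{\rho<|y_k|/\Gamma}\rho\le\frac{64A}\Gamma\sum_{k\in I}|y_k|\le\beta\sum_{k\in I}(w_k+\varepsilon).$$

The negative term in (14) cancels the $w_k$ here.

There are $J$ dyadic scales, all below $2$, so $\sum_\rho\rho(1+\ln(1+1/\rho))$ is bounded by an absolute constant. By Step 5, all remaining epochs together account for at most $C_pM(1+J\varepsilon|I|)$. Since $M\le4n_*J\Lambda$, this proves (5).

Property 2 follows from Lemma 1 with $c_0=C_p\Lambda J$ and $c_1=C_p\Lambda J^2\varepsilon$, because $J\le3\ln(1/h)$ and $\Lambda\le C_p\ln(T/(\alpha h))$.

**Step 7: No false alarm.** Under Assumption 2, we show by induction that $v_k^*\in K_k$. This holds at $k=0$. Suppose it holds through step $k$, and fix a thread whose current epoch started at $s$.

Choose $z\in Z$ within $H$-distance $\gamma$ of $v_s^*$. For $j\in[s,k]$, (4) and (10) give $\|z-v_j^*\|_H\le2\gamma$. Since $v_j^*\in K_j$, the proxy satisfies $\|z_j-v_j^*\|_H\le4\gamma$. By (4) and (11),

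$$\ell_j(z_j)\le16\gamma(w_j+\rho).$$

The counter $n(z)$ can be incremented at step $j$ only if $\ell_j(z_j)>\rho-\varepsilon\ge\rho/2$, which forces $w_j>\rho/(64\gamma)$. In that case, (6) provides a vertex with

$$|\ell_j|\ge\frac{w_j}{p+1}>2\Gamma\rho .$$

This vertex is played with probability at least $4\beta$, and playing it yields $|y_j|>\Gamma\rho$. So for every $j\in[s,k]$,

$$\Pr\nolimits_j\big(n(z)\text{ is incremented}\big)\le\frac\pi{4\beta}\Pr\nolimits_j\big(|y_j|>\Gamma\rho\big).$$

Rule (b) ensures $n_0\le M$. Using both inequalities in (8), together with $\pi M\le2\Lambda$,

$$n(z)\le\frac\pi{2\beta}(2M+2\Lambda)+\Lambda\le\frac{3\Lambda}\beta+\Lambda<Q.$$

This holds in every thread, so $v_k^*\in K_k'$. No alarm is raised, and $v^*_{k+1}\in K_{k+1}$ by (4). ∎

**Remark 2.** Property 2 does not assume feasibility: with probability at least $1-\alpha$, an invalid barrier cannot cause the margin to be exceeded without a prior alarm. Lipschitz continuity of $\kappa$ enters only through (4). If $\kappa$ has a known modulus of continuity $\omega$, then (5) and property 3 hold with $\varepsilon=\max\{L^2h,\omega(Lh)\}$, provided this is at most $1/2$.

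## IV. Optimality of the Margins

We now establish the remaining entries of the table, beginning with the upper bounds.

**Theorem 2.** *Let Assumptions 1 and 2 hold. A filter that knows $\kappa$ and measures the state attains margin $4L^3h$. For $m\ge2$, a deterministic filter that does not know the plant and measures only $V_k$ attains margin $C_mL(L^2h)^{1/m}$. Each statement holds for all time, provided its margin is at most one.*

*Proof.* The choice $u_k=\kappa(x_k)$ gives $y_k\le\varepsilon$, so the first claim follows from Lemma 1.

For the second, start from $K_0=\mathcal U$. Propose a point $u_k\in K_k$ with the smallest first coordinate, and set

$$K_{k+1}=\big(\{u\in K_k:|u-u_k|\ge y_k-\varepsilon\}+\varepsilon\mathbb B\big)\cap\mathcal U.$$

By (3) and (4), $y_k-\varepsilon\le|u_k-u_k^*|$. Hence $u_k^*\in K_k$ for all $k$, and the rule is well defined.

Let $q_k=u_k+2k\varepsilon e_1$, where $e_1$ is the first coordinate vector. Suppose $y_k>\rho>0$ and $j>k$, and put $\tau=(j-k)\varepsilon\ge\varepsilon$. The update gives $|u_j-u_k|\ge\rho-2\tau$. It also shows that the first coordinate of $u_j-u_k$ is at least $-\tau$. Therefore

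$$|q_j-q_k|\ge\max\{\tau,\ \rho-4\tau\}\ge\rho/5 .$$

For $k$ in an interval $I$, the points $q_k$ lie in a box with one side of length $1+2\varepsilon|I|$ and all other sides of length one. A packing bound gives, for $0<\rho\le2$,

$$\#\{k\in I:y_k>\rho\}\le C_m(1+\varepsilon|I|)\rho^{-m}.$$

Since $y_k\le2$, integrating over $\rho$ from $\varepsilon^{1/m}$ to $2$ yields

$$\sum_{k\in I}y_k\le\varepsilon^{1/m}|I|+C_m(1+\varepsilon|I|)\,\varepsilon^{1/m-1}.$$

Lemma 1 and $h\le\varepsilon$ complete the proof. ∎

The lower bounds allow the controller to observe the full state continuously and to choose the held input at every step. Parts 2 and 3 adapt the classical resisting-oracle argument [18].

**Theorem 3.** *Let $\mathcal U=\frac12\mathbb B\subset\mathbb R^m$, and write $S=\sup_{0\le t\le1}V(x(t))$. All plants below satisfy Assumptions 1 and 2, with the same barrier and initial state.*

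1. *There is a control-affine plant on which every sequence of held inputs gives $S\ge h/16$.*
2. *For every deterministic controller, there is a control-affine plant on which $S\ge h^{1/m}/16$.*
3. *For every randomized controller, there is a time-invariant plant on which $S\ge h^{1/m}/16$ with probability at least $1/2$.*

*Proof.* Take $x=(\xi,\zeta)$, $x_0=0$, $V=\xi$, and

$$\dot\xi=-\operatorname{sat}(\xi)+\phi(t,\zeta,u),\qquad\dot\zeta=1,$$

where $\operatorname{sat}$ clips to $[-1,1]$. In each case below, $|\phi|\le1$, $\phi$ is $1$-Lipschitz in each of $\zeta$ and $u$, and $\phi$ vanishes under a $1$-Lipschitz feedback. Assumptions 1 and 2 therefore hold.

Put $N_1=\lfloor1/h\rfloor$ and $\bar t=N_1h\in[\frac12,1]$. Since $S\ge0$,

$$\int_0^{\bar t}\phi\,dt=\xi(\bar t)+\int_0^{\bar t}\operatorname{sat}(\xi)\,dt\le2S.\tag{15}$$

**Case 1.** Let $\sigma(\zeta)$ be the distance from $\zeta$ to $2h\mathbb Z$, and let $b(t)=\operatorname{sign}(h/2-\sigma(t))$. Set

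$$\phi=b(t)\big(e_1^\top u-\sigma(\zeta)\big),\qquad\kappa(x)=\sigma(\zeta)e_1.$$

On each sampling interval, $\int b\,dt=0$. For any held input, the integral of $\phi$ over that interval therefore equals $\int|h/2-\sigma(t)|\,dt=h^2/4$. Now (15) gives $S\ge\bar th/8\ge h/16$.

**Case 2.** Let $\rho=h^{1/m}/4$. Run the controller on the auxiliary plant with $\phi\equiv\rho$, and record its inputs $u_0,\dots,u_{N_1-1}$. The balls of radius $\rho$ around these inputs cover at most a fraction $N_1(2\rho)^m\le1/2$ of $\mathcal U$. Choose $u^*\in\mathcal U$ outside them, and define

$$\phi(t,u)=\rho\,\frac{(u_k-u^*)^\top(u-u^*)}{|u_k-u^*|^2},\qquad t\in[t_k,t_{k+1}),$$

with $\phi=0$ from time $\bar t$ on.

This function is affine in $u$, has slope at most one, and vanishes at $\kappa\equiv u^*$. It equals $\rho$ at $u_k$. By induction on $k$, the closed loop reproduces the auxiliary run, and (15) gives $S\ge\rho/4$.

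**Case 3.** Keep the same $\rho$. Draw $u^*$ uniformly from $\mathcal U$, and let $\phi(u)=\min\{|u-u^*|,\rho\}$ and $\kappa\equiv u^*$. For each realization of the controller's randomness, $u^*$ avoids the balls of Case 2 with probability at least $1/2$. When it does, the closed loop reproduces the auxiliary run and $S\ge\rho/4$. By averaging, some fixed $u^*$ has the stated property. ∎

**Remark 3.** Part 2 applies to every deterministic combination of model class, adaptation law, conformal calibration and predictive controller, including the architecture of [7]. The plant used there is piecewise constant in time, so it lies outside the class considered in [7]. Its residual along the closed-loop trajectory is nevertheless the constant $\rho$ on $[0,\bar t)$. A bound on the derivative of the realized residual therefore does not by itself remove the obstruction.

## V. Conclusion

We determined, up to logarithmic factors, how the optimal barrier margin depends on the sampling period when the dynamics are unknown and vary arbitrarily in time. Given a valid barrier and known input features, randomized probing nearly attains the known-model rate over an entire mission, using only barrier samples. Without either randomization or input structure, the optimal margin for $m\ge2$ inputs in a ball is of order $h^{1/m}$.

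The constant in Theorem 1 is $\exp(O(p^2\ln(p+1)))$, and Algorithm 1 manipulates sets exactly. It establishes the achievable rate and is not a practical implementation. Open problems include attaining this rate with constants and computation polynomial in $p$, deciding which logarithms are necessary, and finding the optimal margin under sensor noise.
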